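# Gaussian efficiency and minimax robustness for principal components of high-dimensional and functional elliptical data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis for elliptical data with an unknown centre, a nonsingular scatter matrix and an arbitrary positive radial variable. The dimension $p$ must be large compared with $\log n$, but it may exceed the sample size $n$ or be infinite. Using spatial signs of pairwise differences, we construct an estimator that approximates, up to scale, the sample covariance matrix of the unobserved normal vectors underlying the data. Without outliers, the approximation error is of smaller order than the sampling error when $p/\log n\to\infty$ and the effective dimension is $o(n)$. In infinite dimension, the eigenvectors belonging to simple eigenvalues are therefore asymptotically efficient at every radial distribution. With a small fraction of gross errors, and an effective dimension at most a small multiple of $n$, the same estimator attains the minimax rate for principal subspaces. No moment or condition number assumptions are needed. The version without outlier removal is easy to compute, whereas the removal step is a combinatorial search.

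*Keywords:* Efficiency, elliptical distribution, functional data, minimax rate, robustness, spatial sign vector

## 1. Introduction

Principal component analysis (PCA) is especially useful when there are more variables than observations, or when the observations are curves. Its classical version is efficient for normal data, but deteriorates under heavy tails and outliers. Robust alternatives are usually compared in the elliptical model, where the principal directions are defined without moments.

Locantore et al. (1999) and Marden (1999) based PCA on the spatial sign covariance matrix, and Visuri et al. (2000) considered its version for pairwise differences. Taskinen et al. (2012) compared these estimators, for fixed $p$, with the affine equivariant shape matrices of Tyler (1987) and Dümbgen (1998). For Tyler's matrix, the asymptotic covariance of an eigenvector is $(p+2)/p$ times the normal-theory covariance, whatever the eigenvalues and the radial distribution. This suggests that in high dimension robustness should cost no efficiency at all. However, when $p>n$, affine equivariance leaves only multiples of the sample covariance matrix (Tyler, 2010). The sign covariance matrices remain available, but their efficiency depends on the eigenvalues, and for the unsymmetrised one it can be arbitrarily low (Magyar and Tyler, 2014).

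Other work treats parts of this problem. Hallin et al. (2014) give efficient rank-based eigenvectors for fixed $p$. Robust functional PCA is studied by Gervini (2008), Bali et al. (2011) and Boente et al. (2019), and Han and Liu (2018) give high-dimensional rates for the symmetrised sign covariance matrix. With a known centre and no outliers, Tyler's matrix has error of order $\sqrt{p/n}$ (Franks and Moitra, 2020; Lau and Ramachandran, 2025). For $p$ proportional to $n$, it is close to a normal sample covariance matrix if $p<n$ (Zhang et al., 2016), and a regularised version has a similar property if no eigenvalue dominates (Goes et al., 2020).

With a fraction $\epsilon$ of outliers, Chen et al. (2018) obtain the rate $\epsilon+\sqrt{p/n}$ for elliptical scatter, and Novikov (2025) gives fast algorithms with sample sizes polynomial in $p$. The dimension can be replaced by the effective rank under a fourth moment condition (Abdalla and Zhivotovskiy, 2022), and with linear dependence on $\epsilon$ under normality (Minasyan and Zhivotovskiy, 2023). The last three papers allow a stronger form of contamination than we do.

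In this paper we show that one estimator can be both fully efficient and minimax robust, also where affine equivariance is unavailable. We assume a nonsingular elliptical model, a small fraction of gross errors, and $p$ large compared with $\log n$. The centre, the radial distribution, the eigenvalues and $\epsilon$ are unknown. The main idea is that affine equivariance is needed only to estimate the radius of each observation. The radius can be read from a projection of moderate dimension, however ill-conditioned that projection is.

Section 2 gives the construction and compares it with an oracle that sees the underlying normal sample. Section 3 derives the minimax rate and the asymptotic efficiency of the eigenvectors. Section 4 discusses limitations, and the proofs are in the Appendix.

## 2. PCA based on weighted pairwise differences

### 2.1. Notation

The observations lie in a real separable Hilbert space of dimension $p\le\infty$. We use matrix notation throughout and write $A+\tau$ for $A+\tau I$. The norm of a vector is $|x|$, the operator norm is $\|A\|$, and the spatial sign is $S(x)=x/|x|$, with $S(0)=0$.

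Let $\Sigma$ be positive definite with finite trace, eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenvectors $\gamma_1,\gamma_2,\dots$. Let $g$ have independent standard normal coordinates $g_l$ in this basis. The elliptical distribution $F$ is that of

$$x=\mu+\sigma\xi^{-1}z,\qquad z=\Sigma^{1/2}g\sim N(0,\Sigma),\tag{1}$$

where $\sigma>0$ is independent of $g$. Here $\xi=|g|/\sqrt p$ if $p<\infty$, and $\xi=1$ if $p=\infty$. Every elliptical distribution with scatter $\Sigma$ and no atom at its centre has this form; for $p=\infty$, see Boente et al. (2014).

We observe a random sample $x_1,\dots,x_n$ from

$$(1-\epsilon)F+\epsilon Q,\tag{2}$$

where $Q$ is arbitrary. That is, $n$ vectors are generated from (1), and each is independently replaced by a draw from $Q$ with probability $\epsilon$. Our benchmark is the unobservable *oracle*

$$\tilde\Sigma=\frac1n\sum_{i=1}^n z_iz_i^T .$$

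For $\tau>0$ and symmetric $D$, define

$$|t|_\tau^2=t^T(\Sigma+\tau)t,\qquad \|D\|_\tau=\sup_{|t|_\tau\le1}|t^TDt|,\qquad m(\tau)=1+\operatorname{tr}\{\Sigma(\Sigma+\tau)^{-1}\}.$$

The norm $\|\cdot\|_\tau$ measures relative error in directions with variance above $\tau$, and $m(\tau)$ is the corresponding effective dimension. At $\tau=\lambda_1$, they are comparable to $\|\cdot\|/\lambda_1$ and the effective rank $\operatorname{tr}\Sigma/\lambda_1$. Smaller values of $\tau$ give access to later components; see Jirak and Wahl (2023) for relative bounds in classical PCA.

### 2.2. Weights from a projection

The construction uses two sufficiently large absolute constants $C_1$ and $C_2$. Put

$$k=\min(p,\lfloor n^{2/3}\rfloor),\qquad N=\lceil C_1n/\sqrt k\,\rceil,\qquad \eta=\Big(\frac{\log n}{k}\Big)^{1/4}.$$

Let $Lx\in\mathbb R^k$ be the coordinates of $x$ along any $k$ fixed orthonormal vectors. The first $3N$ observations form a pilot sample, and $M=\{3N+1,\dots,n\}$ indexes the rest.

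We first estimate the shape of $Lx$ from the signs $u_i=S(L(x_{2i-1}-x_{2i}))$, $i\le N$. Let $\hat V$ minimise, to within $1/N$ and over positive definite $V$,

$$\sup_{a,b\ne0}\left|\frac1N\sum_{i=1}^N1\{(a^Tu_i)(b^Tu_i)>0\}-\frac12-\frac1\pi\arcsin\frac{a^TVb}{\sqrt{a^TVa\;b^TVb}}\right|.\tag{3}$$

This is a minimum distance estimator in the sense of Donoho and Liu (1988).

Next, let $\hat\nu$ be the coordinatewise median of $\hat V^{-1/2}Lx_i$, $2N<i\le3N$, and set

$$w_i=\frac{k}{|\hat V^{-1/2}Lx_i-\hat\nu|^2},\qquad i\in M.$$

Ratios with zero denominator are taken to be zero. For $J\subset M$, let $\bar x_J$ be the mean of $x_i$, $i\in J$, with weights $w_i$, and define

$$W_J=\frac1n\sum_{i\in J}w_i(x_i-\bar x_J)(x_i-\bar x_J)^T
=\frac{\sum_{i<j,\ i,j\in J}w_iw_j(x_i-x_j)(x_i-x_j)^T}{n\sum_{i\in J}w_i}.$$

Thus $W_J$ is a weighted symmetrised spatial sign covariance matrix. The weight $w_i$ estimates a common multiple of $\sigma_i^{-2}$. Inverse radial weights were used for location testing by Feng et al. (2021).

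### 2.3. Removal of outliers and comparison with the oracle

Split $M$ into consecutive disjoint pairs, leaving out one index if necessary. With $d_i$ the differences within the pairs, put

$$\varphi(t)=\operatorname{ave}_i\cos\Big(\frac{\sqrt k\;t^Td_i}{|\hat V^{-1/2}Ld_i|}\Big).$$

Fix a confidence parameter $s\in[1,\log n]$. Write $\psi(y)=y\log(\mathrm e/y)$, with $\psi(0)=0$, and

$$\epsilon_J=\frac{|M\setminus J|}{n}+\frac{\eta}{\sqrt n},\qquad m_J(\tau)=1+\operatorname{tr}\{W_J(W_J+\tau)^{-1}\}.$$

We call $J\subset M$ *regular* if the following two conditions hold for every $\tau>0$.

**(A)** For every $I\subset J$, in the positive semidefinite order,
$$W_J-W_{J\setminus I}\le C_2\{\epsilon_J+m_J(\tau)/n+\psi(|I|/n)\}\,(W_J+\tau).$$

**(B)** If $t$ and $t'$ lie in $\{t:t^T(W_J+\tau)t\le1\}$ and $t^TW_Jt=t'^TW_Jt'$, then
$$|\varphi(t)-\varphi(t')|\le C_2\big\{\epsilon_J+\sqrt{(m_J(\tau)+s)/n}\big\}.$$

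Condition (A) limits the leverage of every small group of observations. It is a relative, regularised form of the resilience condition of Steinhardt et al. (2018). Condition (B) requires $W_J$ to agree with a bounded measure of spread.

Our estimator is $\hat\Sigma=W_J$, where $J$ is a regular set of largest cardinality. Ties are broken in a fixed order, and $\hat\Sigma=0$ if no set is regular.

**Theorem 1.** *There are absolute constants $C_1,C_2,C,c>0$ with the following property. Assume (1) and (2), with $\epsilon\le c$ and $\eta\le c$. With probability at least $1-C\exp(-s)$, there are $a,a'>0$ such that, for all $\tau>0$ with $m=m(\tau)\le cn$,*

$$\|a\hat\Sigma-\tilde\Sigma\|_\tau\le C\Big\{\eta\sqrt{\frac{m+s}{n}}+\frac mn+\psi(\epsilon)\Big\},\tag{4}$$

$$\|a'\hat\Sigma-\Sigma\|_\tau\le C\Big\{\sqrt{\frac{m+s}{n}}+\epsilon\Big\}.\tag{5}$$

*If $\epsilon=0$, the same conclusions hold for $W_M$ in place of $\hat\Sigma$, also when $\hat V$ is Tyler's shape matrix of $u_1,\dots,u_N$.*

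The condition $\eta\le c$ says that $n$ and $p/\log n$ exceed absolute constants. The scalars $a$ and $a'$ do not affect the eigenvectors.

For $\tau\le\lambda_1$ and $m\le n$, the oracle's own error $\|\tilde\Sigma-\Sigma\|_\tau$ is of order $\sqrt{m/n}$ (Koltchinskii and Lounici, 2017). For fixed $s$, the bound (4) is of smaller order when $p/\log n\to\infty$, $m=o(n)$ and $\psi(\epsilon)=o(\sqrt{m/n})$. The version in the last sentence of the theorem needs only one $k$-dimensional Tyler matrix, $k$ medians and a weighted covariance matrix.

## 3. Robustness and efficiency of the eigenvectors

### 3.1. Minimax rates under contamination

Let $P_j(A)$ be the orthogonal projection onto the first $j$ eigenvectors of $A$. When $\lambda_j>\lambda_{j+1}$, put

$$\kappa_j(\tau)=\frac{\sqrt{(\lambda_j+\tau)(\lambda_{j+1}+\tau)}}{\lambda_j-\lambda_{j+1}}.$$

At $\tau=0$, this is the coefficient that appears in the eigenvector influence functions of Taskinen et al. (2012, eq. (14)). For $R>1$ and integers $j\ge1$ and $2j\le q\le p$, let

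$$\mathcal S(j,R,q)=\big\{\Sigma:\ \lambda_j\ge R\lambda_{j+1},\ \operatorname{tr}\{\Sigma(\Sigma+\lambda_{j+1})^{-1}\}\le q\big\},\qquad \kappa=\frac{\sqrt R}{R-1}.$$

Below, $C$ and $c$ again denote suitable absolute constants.

**Theorem 2.** *(a) Under the assumptions and on the event of Theorem 1, for all $j$ with $\lambda_j>\lambda_{j+1}$ and all $\tau>0$ with $m=m(\tau)\le cn$,*

$$\|P_j(\hat\Sigma)-P_j(\Sigma)\|\le C\kappa_j(\tau)\Big\{\sqrt{\frac{m+s}{n}}+\epsilon\Big\}.$$

*In particular, if $\Sigma\in\mathcal S(j,R,q)$ and $q+1\le cn$, the error is at most $C\kappa\{\sqrt{(q+s)/n}+\epsilon\}$.*

*(b) Let $\epsilon<1/2$. For every estimator $\hat P$, there are $\Sigma\in\mathcal S(j,R,q)$ and $Q$ such that, under (2) with $F=N(0,\Sigma)$, with probability at least $1/4$,*

$$\|\hat P-P_j(\Sigma)\|\ge c\min\big\{1,\ \kappa(\sqrt{q/n}+\epsilon)\big\}.$$

With $s$ a large constant, the two bounds match, since a difference of projections has norm at most one. Thus $\hat\Sigma$ attains the minimax rate on all these classes at once, without knowing $j$, $R$, $q$ or $\epsilon$. The rate is the same as for normal data with a known centre. Its contamination term $\kappa\epsilon$ is free of the dimension, whereas the influence function for Tyler's matrix carries the factor $p+2$.

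### 3.2. Limiting distributions and efficiency

The next theorem transfers results on normal-theory PCA to elliptical data.

**Theorem 3.** *Under the assumptions and on the event of Theorem 1, let $\lambda_j>\lambda_{j+1}$, $m=m(\tau)\le cn$ and $\kappa_j(\tau)\sqrt{(m+s)/n}\le c$. Then*

$$\|P_j(\hat\Sigma)-P_j(\tilde\Sigma)\|\le C\kappa_j(\tau)\Big\{\eta\sqrt{\frac{m+s}{n}}+\frac mn+\psi(\epsilon)\Big\}.$$

The bound is nonasymptotic, so $p$, $j$, $\Sigma$ and the law of $\sigma$ may all vary with $n$. For a fixed functional model, it gives the following.

**Corollary 1.** *Let $p=\infty$, let $F$ in (1) be fixed, and let $\lambda_j$ be a simple eigenvalue. Take $s=\log n$ and assume $\epsilon=o(n^{-1/2}/\log n)$. The $j$-th eigenvector $\hat\gamma_j$ of $\hat\Sigma$, with $\hat\gamma_j^T\gamma_j\ge0$, satisfies*

$$\sqrt n(\hat\gamma_j-\gamma_j)\xrightarrow{d}N(0,\Omega_j),\qquad \Omega_j=\sum_{l\ne j}\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2}\gamma_l\gamma_l^T .$$

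*The asymptotic covariance of any estimator of $\gamma_j$ that is regular in Hájek's sense is at least $\Omega_j$, even if $\epsilon=0$ and both $\mu$ and the law of $\sigma$ are known.*

Classical PCA has asymptotic covariance $\{E\sigma^4/(E\sigma^2)^2\}\Omega_j$ when $E\sigma^4<\infty$. The efficiency of $\hat\gamma_j$ relative to it is therefore one at the normal distribution and larger than one at every other such $F$. At $t$-distributions with $5$, $6$, $8$ and $15$ degrees of freedom, it equals $3$, $2$, $1.5$ and $1.18$.

## 4. Conclusions

For elliptical data with $p$ large compared with $\log n$, heavy tails and an unknown centre need not reduce the first-order accuracy of PCA at effective dimensions $o(n)$. This accuracy is compatible with the minimax rate under a small fraction of gross errors. Neither property requires affine equivariance or $n>p$.

The results have limitations. We have no polynomial-time algorithm for (3) or for the search over $J$, so for $\epsilon>0$ the theorems describe what is statistically possible. The constants have not been optimised, and $\eta$ decreases slowly. The estimator depends on the projection $L$, although the bounds do not. Finally, the weights rely on the $k$ projected coordinates sharing the radial variable of the whole observation, so the elliptical assumption is used in an essential way.

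## Appendix: proofs of the results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which in Lemmas 1–4 do not depend on $C_2$. Put

$$\ell=\log n,\qquad m=m(\tau),\qquad \bar\epsilon=\epsilon+\eta/\sqrt n,\qquad \Delta=\bar\epsilon+\sqrt{(m+s)/n}.$$

We take $\epsilon$ and $\eta$ small enough. Then $k/\ell$ is large, $C_1k\le N\lesssim n\eta^2$, and $\ell^2/n\lesssim n^{-2/3}\le\eta/\sqrt n$. Also $1/n\le\exp(-s)$.

Call a random vector $\zeta$ *$\Sigma$-subgaussian* if $\|t^T\zeta\|_{\psi_2}\lesssim(t^T\Sigma t)^{1/2}$ for all $t$, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. It need not be centred.

**Lemma 1.** *Let $\zeta_i$ be finitely many independent copies of a $\Sigma$-subgaussian vector, let $b_i\in[0,1]$ be fixed, and let $v\ge1$. With probability at least $1-\exp(-v)$, for all $\tau>0$,*

$$\Big\|\sum_ib_i(\zeta_i\zeta_i^T-E\zeta_i\zeta_i^T)\Big\|_\tau\lesssim\Big\{(m+v)\sum_ib_i\Big\}^{1/2}+m+v .$$

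*Proof.* For each integer $q\ge1$, let $\tau_q=\inf\{\tau>0:m(\tau)-1\le q\}$ and $T_q=\{t:|t|_{\tau_q}\le1\}$. If $q=\lfloor m(\tau)\rfloor$, then $T_q$ contains $\{t:|t|_\tau\le1\}$.

We use Theorem 5.5 of Dirksen (2015) in the following form. For $r$ independent copies of a process $X_t$ with $\sup_t\|X_t\|_{\psi_2}\lesssim1$, the $L^v$ norm of $\sup_t|\sum_i(X_{t,i}^2-EX_t^2)|$ is $O(\Gamma^2+\Gamma\sqrt r+\sqrt{rv}+v)$. Here $\Gamma$ is Talagrand's $\gamma_2$ functional for the metric $\|X_t-X_{t'}\|_{\psi_2}$.

For $X_t=t^T\zeta$ on $T_q$, the majorising measure theorem gives $\Gamma\lesssim E\sup_{T_q}t^Tz\le\sqrt q$. So for weights in $\{0,1\}$, the $L^v$ norm of the supremum over $T_q$ is $O(\{(q+v)\sum b_i\}^{1/2}+q+v)$. This extends to general weights by writing $b_i=\int_0^11\{b_i>y\}\,dy$ and using the inequalities of Minkowski and Jensen. Finally, apply Markov's inequality with exponent $v+q$ and sum the probabilities $\exp(-v-q)$ over $q$. ∎

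**The weights.** Rescaling $\hat V$ rescales every $W_J$ and leaves the regular sets unchanged. We may thus assume that $B=\hat V^{-1/2}L\Sigma^{1/2}$ satisfies $\operatorname{tr}BB^T=k$. Write

$$\hat\nu-\hat V^{-1/2}L\mu=\nu=r\sqrt k\,\omega,\qquad r\ge0,\quad|\omega|=1 .$$

For an observation from (1) that is independent of the pilot, put $\rho=(\sigma^2+r^2)^{-1/2}$ and $h=\sigma^2\rho^2$. Let $e=e_++e_-$, where

$$e_+=h(|Bg|^2/k-1)+(1-h)(\xi^2-1),\qquad e_-=-2\sqrt{h(1-h)/k}\;\xi\,\omega^TBg .$$

As functions of $g$, $e_+$ is even and $e_-$ is odd. Expanding $|\sigma\xi^{-1}Bg-\nu|^2$ gives

$$w=\frac{\rho^2\xi^2}{1+e},\qquad w(x-\mu)=\frac{\rho\sqrt h\,\xi}{1+e}\,z,\qquad w(x-\mu)(x-\mu)^T=\frac{h}{1+e}\,zz^T.\tag{6}$$

Expectations involving $h$ or $e$ are conditional on the pilot.

**Lemma 2.** *With probability $1-O(1/n)$, the eigenvalues of $BB^T$ lie in $[1/2,3/2]$, and*

$$\alpha:=E(1-h)\lesssim\epsilon+\eta^2,\qquad \beta:=\frac{\|B^TB-I\|+\alpha}{k}\lesssim\bar\epsilon .$$

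*If $\epsilon=0$, this also holds when $\hat V$ is Tyler's matrix.*

*Proof.* A difference of independent spherical vectors is spherical. Hence a clean difference has the form (1) with $\mu=0$ and another law of $\sigma$. By Sheppard's formula, the arcsine expression in (3) at $V=L\Sigma L^T$ is the probability of the corresponding event for a clean difference.

These events form a class of VC dimension $O(k)$, and a pair is contaminated with probability at most $2\epsilon$. So, with probability $1-O(1/n)$, the criterion (3) is $O(\epsilon+\sqrt{k/N})$ at $L\Sigma L^T$, and therefore also at $\hat V$. The correlations defined by these two matrices then differ uniformly by $O(\epsilon+\sqrt{k/N})$.

In coordinates where $L\Sigma L^T=I$, take for $a$ and $b$ the sum and the difference of orthonormal eigenvectors of $\hat V$ for its extreme eigenvalues $v_{\max}$ and $v_{\min}$. The two correlations are $0$ and $(v_{\max}-v_{\min})/(v_{\max}+v_{\min})$. With our normalisation, this yields

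$$\|BB^T-I\|\lesssim\epsilon+\sqrt{k/N}.\tag{7}$$

We fix $C_1$ so large that the left side is at most $1/2$.

For Tyler's matrix, we use Theorem 1.1 of Lau and Ramachandran (2025). It states that for $\delta$ below an absolute constant and $N\ge Ck/\delta^2$ centred elliptical observations in $\mathbb R^k$, the relative operator norm error, up to scale, is at most $\delta$ with probability at least $1-\exp(-c\delta^2N)$. Taking $\delta\asymp\sqrt{k/N}$ gives (7) again.

Now condition on $\hat V$. For clean $x$, the $l$-th coordinate of $\hat V^{-1/2}L(x-\mu)$ is distributed as $(BB^T)_{ll}^{1/2}Y$, where $Y=\sigma g_1/\xi$ is symmetric and continuous. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each coordinate. With probability $1-O(1/n)$, all the medians satisfy

$$P(|Y|\le|\nu_l|/2\mid\text{pilot})\lesssim\epsilon+\sqrt{\ell/N}.$$

We have $r\le\max_l|\nu_l|$, and $P(|g_1/\xi|\le y)\gtrsim\min(1,y)$ for $y\ge0$. Therefore

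$$\alpha\le E\min(1,r/\sigma)\lesssim\epsilon+\sqrt{\ell/N}\le\epsilon+\eta^2 .$$

If $k=p$, then (7) gives $\beta\lesssim\epsilon+(kN)^{-1/2}$. If $k<p$, then $k=\lfloor n^{2/3}\rfloor$ and $\beta\lesssim1/k$. In both cases, $\beta\lesssim\epsilon+k^{-1/4}n^{-1/2}\le\bar\epsilon$. ∎

Fix a smooth function $\chi:\mathbb R\to[1/2,2]$ with bounded first and second derivatives, such that $\chi(y)=1/(1+y)$ for $|y|\le1/4$.

**Lemma 3.** *For a pilot as in Lemma 2, the following hold.*

*(a) There is $a_1=O(\eta^2)$ such that $\|E[h(\chi(e)-1)zz^T]-a_1\Sigma\|_\tau\lesssim\beta$ for all $\tau>0$.*

*(b) For all $t$, $\ |E[\min(\xi,2)\chi(e)\,t^Tz\mid\sigma]|\lesssim\{(1-h)\,t^T\Sigma t/k\}^{1/2}$.*

*(c) Let $e^\circ=|Bg|^2/k-1$. There is a function $f$ with $-f'\asymp1$ on $[0,4]$ such that*
$$|E\cos(\chi(e^\circ)^{1/2}t^Tz)-f(t^T\Sigma t)|\lesssim\beta\quad\text{whenever }t^T\Sigma t\le4 .$$

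*Proof.* Let $u,u'$ be orthonormal, and let $R_\theta$ rotate $u$ towards $u'$ in their plane. For the functions $\Psi$ used below, rotation invariance of $g$ gives, conditionally on $\sigma$,

$$\frac{d}{d\theta}E\Psi\big((R_\theta u)^Tg,\,e(g)\big)\Big|_{\theta=0}=\frac{d}{d\theta}E\Psi\big(u^Tg,\,e(R_\theta g)\big)\Big|_{\theta=0}=E[\partial_2\Psi(u^Tg,e)(\dot e_++\dot e_-)].\tag{8}$$

A dot denotes the derivative along the rotation, so $\dot g=(u^Tg)u'-(u'^Tg)u$. Since $\dot\xi=0$ and $g^T\dot g=0$,

$$\dot e_+=\frac{2h}{k}\,g^T(B^TB-I)\dot g,\qquad \dot e_-=-2\sqrt{h(1-h)/k}\;\xi\,\omega^TB\dot g .$$

Given $\sigma$, the $L^4$ norm of $\dot e_+$ is $O(\|B^TB-I\|/k)$. The $L^4$ norms of $e_-$ and $\dot e_-$ are $O(\sqrt{(1-h)/k})$, and that of $e$ is $O(k^{-1/2})$.

For (a), take $\Psi(y,e)=h(\chi(e)-1)y^2$. By parity, $E[(u^Tg)^2\chi'(e_+)\dot e_-\mid\sigma]=0$. Also $|\chi'(e)-\chi'(e_+)|\lesssim|e_-|$. Hence (8) is $O((\|B^TB-I\|+1-h)/k)$. Average over $\sigma$ and integrate along great circles. It follows that $E[h(\chi(e)-1)(u^Tg)^2]$ varies by $O(\beta)$ over unit vectors $u$. Let $a_1$ be its value at $\gamma_1$, which is $O(k^{-1/2})$.

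For (b), the expectation vanishes by parity when $e$ is replaced by $e_+$, and $|\chi(e)-\chi(e_+)|\lesssim|e_-|$.

For (c), put $f(y)=E\cos(\sqrt y\,\chi(e^\circ)^{1/2}g_1)$. Apply (8) with $h=1$, so that $e=e^\circ$ and $\dot e_-=0$, and with $\Psi(y,e)=\cos\{(t^T\Sigma t)^{1/2}\chi(e)^{1/2}y\}$. Since $|\partial_2\Psi|\lesssim|y|$, integration along great circles gives the stated approximation.

Finally, $f'(y)=-E[Z\sin(\sqrt yZ)]/(2\sqrt y)$ with $Z=\chi(e^\circ)^{1/2}g_1$. The derivative of $Z\mapsto Z\sin(\sqrt yZ)/\sqrt y$ is at most $2|Z|$ in absolute value. Comparison with $Z=g_1$ therefore gives $f'(y)=-\frac12\exp(-y/2)+O(k^{-1/2})$. ∎

Let $G$ be the set of uncontaminated indices in $M$.

**Lemma 4.** *With probability $1-O(\exp(-s))$, we have $|M\setminus G|\lesssim\epsilon n+\ell$ and $\epsilon_G\asymp\bar\epsilon$, and there is $a_0=1+O(\epsilon+\eta^2)$ such that, for all $\tau$ with $m\le n$:*

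*(a) $\|\tilde\Sigma-\Sigma\|_\tau\lesssim\sqrt{(m+s)/n}$;*

*(b) $\|W_G-W_{G\setminus I}\|_\tau\lesssim\bar\epsilon+m/n+\psi(|I|/n)$ for all $I\subset G$;*

*(c) $\|W_G-a_0\tilde\Sigma\|_\tau\lesssim\epsilon+m/n+\eta\sqrt{(m+s)/n}$;*

*(d) $1+\operatorname{tr}\{W_G(\Sigma+\tau)^{-1}\}\asymp m$;*

*(e) $|\varphi(t)-f(t^T\Sigma t)|\lesssim\Delta$ whenever $|t|_\tau\le2$.*

*Proof.* Chernoff's bounds give $\epsilon n/4-O(\ell)\le|M\setminus G|\le2\epsilon n+O(\ell)$ with probability $1-O(1/n)$. This proves the first two claims. Part (a) is Lemma 1.

Given a pilot as in Lemma 2 and the set $G$, the observations in $G$ are independent copies of (1). Normal and chi-square tail bounds give a number $e_*\asymp\eta^2$, with $e_*\le1/4$, such that

$$P\big(\max(|e|,|e^\circ|,|\xi^2-1|)>e_*\mid\sigma\big)\le n^{-2}.\tag{9}$$

We work on the event that the bound $e_*$ holds for all $i\in G$ and that $\sum_G(1-h_i)\lesssim n\alpha+\ell$. It has probability $1-O(1/n)$. We do not condition on it: the concentration bounds below are applied to truncated variables that agree with the original ones on this event. By (6), for $J\subset G$,

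$$nW_J=\sum_{i\in J}h_i\chi(e_i)z_iz_i^T-y_Jy_J^T,\qquad y_J=\frac{\sum_J\rho_i\zeta_i}{(\sum_Jw_i)^{1/2}},\tag{10}$$

where $\zeta_i=\sqrt{h_i}\min(\xi_i,2)\chi(e_i)z_i$. Moreover, $\sum_Jw_i\ge\frac12\sum_J\rho_i^2$.

*Part (b).* Condition also on the $\sigma_i$. The $\zeta_i$ are independent and $\Sigma$-subgaussian. Thus $\sum_J\rho_i(\zeta_i-E\zeta_i)/(\sum_J\rho_i^2)^{1/2}$ is $\Sigma$-subgaussian for each fixed $J$. By Lemma 3(b) and the Cauchy–Schwarz inequality,

$$\frac{(\sum_J\rho_i\,t^TE\zeta_i)^2}{\sum_J\rho_i^2}\lesssim\frac{\sum_G(1-h_i)}{k}\,t^T\Sigma t\lesssim n\bar\epsilon\;t^T\Sigma t .$$

For $J=G\setminus I$, apply Lemma 1 with $v=n\psi(|I|/n)+2\ell$, once to the single centred vector above and once to the vectors $z_i$, $i\in I$. There are at most $\exp\{n\psi(i/n)\}$ sets of size $i$. Hence, with probability $1-O(1/n)$, for all $I$ and $\tau$,

$$\|y_{G\setminus I}\,y_{G\setminus I}^T\|_\tau+\Big\|\sum_Iz_iz_i^T\Big\|_\tau\lesssim n\bar\epsilon+m+n\psi(|I|/n).\tag{11}$$

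The matrices $W_J$ increase with $J$, because $n\,t^TW_Jt=\min_b\sum_Jw_i(t^Tx_i-b)^2$. So (10) gives

$$0\le n(W_G-W_{G\setminus I})\le2\sum_Iz_iz_i^T+y_{G\setminus I}\,y_{G\setminus I}^T ,$$

and (b) follows from (11).

*Part (c).* Put $\delta_i=h_i(\chi(e_i)-1)1\{|e_i|\le e_*\}$, so that $|\delta_i|\lesssim\eta^2$. By (10),

$$nW_G=n\tilde\Sigma-\sum_{i\le n,\ i\notin G}z_iz_i^T-\sum_G(1-h_i)z_iz_i^T+\sum_G\delta_iz_iz_i^T-y_Gy_G^T .$$

Apply Lemma 1 with $v=s$ to the first sum, conditionally on $G$ only. Apply it to the second sum conditionally on $G$, the pilot and the $\sigma_i$. Each sum has total weight $O(n(\epsilon+\eta^2))$, and differs from that weight times $\Sigma$ by

$$O\big(\sqrt{n(\epsilon+\eta^2)(m+s)}+m+s\big)$$

in $\|\cdot\|_\tau$.

For the third sum, apply Lemma 1, conditionally on $G$ and the pilot, to the vectors $\eta^{-1}\max(\pm\delta_i,0)^{1/2}z_i$. The sum is within $O(\eta^2\sqrt{n(m+s)})$ of its mean. By Lemma 3(a), (9) and the Cauchy–Schwarz inequality, this mean is within $O(n\beta+1)$ of $|G|a_1\Sigma$. The term $y_Gy_G^T$ is bounded by (11).

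Since $\sqrt{\epsilon(m+s)/n}\le\epsilon+(m+s)/n$, we find that $\|W_G-\tilde\Sigma-a_2\Sigma\|_\tau$ satisfies the bound in (c). Here $a_2=O(\epsilon+\eta^2)$ does not depend on $\tau$. By (a), we may replace $a_2\Sigma$ by $a_2\tilde\Sigma$. This proves (c) with $a_0=1+a_2$.

*Part (d).* The set $G'=\{i\in G:h_i\ge1/2\}$ has at least $n/2$ elements, and it is determined by $G$, the pilot and the $\sigma_i$. By (10),

$$\tfrac13\sum_{G'}z_iz_i^T-y_Gy_G^T\le nW_G\le2n\tilde\Sigma .$$

Let $H$ be $G'$ or $\{1,\dots,n\}$, and let $g_{il}=\lambda_l^{-1/2}\gamma_l^Tz_i$. Chi-square bounds, summed over $q$, show that with probability $1-O(1/n)$ we have $\sum_{l\le q}\sum_{i\in H}g_{il}^2\asymp nq$ for all integers $1\le q\le p$. The coefficients $\lambda_l/(\lambda_l+\tau)$ are nonincreasing, so summation by parts gives

$$\operatorname{tr}\Big\{\sum_Hz_iz_i^T(\Sigma+\tau)^{-1}\Big\}\asymp n(m-1)\quad\text{for all }\tau .$$

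Also $\operatorname{tr}\{y_Gy_G^T(\Sigma+\tau)^{-1}\}=\|y_Gy_G^T\|_\tau\lesssim n$ by (11). As the trace in (d) is nonnegative, (d) follows.

*Part (e).* Restoring the replaced observations in $M$ changes $\varphi$ by $O(\bar\epsilon)$. A normalised clean difference is distributed as $(1+e^\circ)^{-1/2}z$. By (9), outside an event of probability $O(1/n)$, these differences may be replaced by independent copies of $\chi(e^\circ)^{1/2}z$, whose second moment matrix is at most $2\Sigma$.

For these copies, symmetrisation and the contraction inequality show that the expected supremum over $t\in2T_q$ of the deviation of the cosine average from its mean is $O(\sqrt{q/n})$. By the bounded differences inequality, the supremum is $O(\sqrt{(q+s)/n})$ with probability at least $1-\exp(-s-q)$. Sum over $q$ and apply Lemma 3(c). ∎

**Proof of Theorem 1.** We work on the event of Lemma 4, on which the argument is deterministic. Parts (a) and (c) give $\|W_G-a_0\Sigma\|_\tau\lesssim\Delta$. If $\epsilon=0$, then $G=M$, and this bound and (c) prove the last sentence of the theorem.

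Choose an absolute constant $c_0$ such that $\|W_G-\Sigma\|_\tau\le1/2$ whenever $m\le c_0n$. For such $\tau$, using (d),

$$\tfrac12(\Sigma+\tau)\le W_G+\tau\le2(\Sigma+\tau),\qquad m_G(\tau)\asymp m.\tag{12}$$

*Step 1: $G$ is regular if $C_2$ is large enough.* Suppose first that $m\le c_0n$. Condition (A) follows from (b), (12) and $\epsilon_G\asymp\bar\epsilon$. For $t,t'$ as in (B), we have $|t|_\tau,|t'|_\tau\le\sqrt2$, and so

$$a_0|t^T\Sigma t-t'^T\Sigma t'|\le4\|W_G-a_0\Sigma\|_\tau\lesssim\Delta .$$

Condition (B) now follows from (e) and the bound on $f'$.

If $m(\tau)>c_0n$, choose $\tau_0>\tau$ with $m(\tau_0)=c_0n$. Then $m_G(\tau)\ge m_G(\tau_0)\gtrsim n$. For large $C_2$, the tolerances in (A) and (B) exceed $2$, and both conditions hold trivially. We now fix $C_2$, and then take $c\le c_0$ sufficiently small.

*Step 2: the effective dimension of the selected set.* Let $\hat\Sigma=W_J$ and $m\le cn$. By Step 1, $|J|\ge|G|$. Hence $\epsilon_J\le\epsilon_G$, and both $J\setminus G$ and $G\setminus J$ have at most $|M\setminus G|\lesssim\epsilon n+\ell$ elements.

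Put $U_i=n^{-1}w_i(x_i-\bar x_J)(x_i-\bar x_J)^T$. Then

$$W_J=W_{J\cap G}+U_0+\sum_{i\in J\setminus G}U_i ,$$

where $U_0$ accounts for the change of mean. It has rank at most one and satisfies $0\le U_0\le W_J$. The minimising property of the weighted mean gives $U_i\le W_J-W_{J\setminus\{i\}}$. Since $U_i$ has rank at most one, condition (A) yields

$$\operatorname{tr}\{U_i(W_J+\tau)^{-1}\}\lesssim\bar\epsilon+m_J(\tau)/n,\qquad i\in J .$$

By monotonicity, $\operatorname{tr}\{W_{J\cap G}(W_J+\tau)^{-1}\}\le m_{J\cap G}(\tau)-1\le m_G(\tau)-1$. Therefore

$$m_J(\tau)\le m_G(\tau)+1+O\big(n\bar\epsilon^{\,2}+\bar\epsilon\,m_J(\tau)\big).$$

As $\bar\epsilon$ is small, we conclude that

$$m_J(\tau)\lesssim m+n\bar\epsilon^{\,2}.\tag{13}$$

*Step 3: proof of (4).* Put $\vartheta=\bar\epsilon+m/n+\psi(\epsilon)$, which is small when $c$ is small. The function $\psi$ is increasing and concave on $[0,1]$, so $\psi(|M\setminus G|/n)\lesssim\psi(\epsilon)+\ell^2/n\lesssim\vartheta$. Condition (A) with $I=J\setminus G$, together with (13), gives

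$$0\le W_J-W_{J\cap G}\le O(\vartheta)(W_J+\tau).$$

Hence $W_J+\tau\le2(W_G+\tau)\le4(\Sigma+\tau)$, and $\|W_J-W_{J\cap G}\|_\tau\lesssim\vartheta$. Lemma 4(b) gives $\|W_G-W_{J\cap G}\|_\tau\lesssim\vartheta$. Thus $\|W_J-W_G\|_\tau\lesssim\vartheta$, and Lemma 4(c) proves (4) with $a=1/a_0$. With (12), we also obtain

$$\tfrac14(\Sigma+\tau)\le W_J+\tau\le4(\Sigma+\tau).\tag{14}$$

*Step 4: proof of (5).* Let $\hat\gamma$ be a leading unit eigenvector of $W_J$, with eigenvalue $\hat\lambda$. This eigenvalue is positive almost surely, since $J$ contains distinct clean observations with positive weights. For $|t|_\tau\le1/2$, put

$$t'=(t^TW_Jt/\hat\lambda)^{1/2}\,\hat\gamma .$$

Then $t'^TW_Jt'=t^TW_Jt$ and $|t'|\le|t|$. By (14), the pair $t,t'$ is covered by (B), and $|t'|_\tau\le2$. Condition (B) and (13) give $|\varphi(t)-\varphi(t')|\lesssim\Delta$. Lemma 4(e) and $-f'\asymp1$ then give $|t^T\Sigma t-t'^T\Sigma t'|\lesssim\Delta$.

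Finally, $t'^T\Sigma t'=a'\,t^TW_Jt$, where $a'=\hat\gamma^T\Sigma\hat\gamma/\hat\lambda$ depends on neither $t$ nor $\tau$. Since $\Delta\lesssim\epsilon+\sqrt{(m+s)/n}$, this is (5). ∎

We next need a relative perturbation bound of the type studied by Li (1998). We include its short proof.

**Lemma 5.** *Let $A$ and $A'$ each be $\tau I$ plus a positive semidefinite compact operator, where $\tau>0$. Suppose that $(1-d)A\le A'\le(1+d)A$ with $d\le1/4$, and that $R=\lambda_j(A)/\lambda_{j+1}(A)>1$. Then*
$$\|P_j(A')-P_j(A)\|\le3d\sqrt R/(R-1).$$

*Proof.* If $d>(R-1)/(2R)$, then $R<2$ and the bound exceeds one. Otherwise, put $X=(I-P_j(A))P_j(A')$, whose norm equals the left side. Multiply the identity

$$A^{-1/2}(A'-A)A'^{-1/2}=A^{-1/2}A'^{1/2}-A^{1/2}A'^{-1/2}$$

by $I-P_j(A)$ on the left and by $P_j(A')$ on the right. With $y=\lambda_j(A')/\lambda_{j+1}(A)\ge(1-d)R$, we get

$$\frac{d}{\sqrt{1-d}}\ge\|A^{-1/2}XA'^{1/2}\|-\|A^{1/2}XA'^{-1/2}\|\ge(y^{1/2}-y^{-1/2})\|X\|\ge\frac{R-1}{2\sqrt R}\|X\|.$$

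The claim follows because $2/\sqrt{1-d}<3$. ∎

**Proof of Theorem 2.** For (a), apply Lemma 5 to $A=\Sigma+\tau$ and $A'=a'\hat\Sigma+\tau$, using (5). On $\mathcal S(j,R,q)$, take $\tau=\lambda_{j+1}$. Then $m\le q+1$ and $\kappa_j(\tau)\le2\kappa$.

For (b), fix a subspace $\mathcal E$ of dimension $q-j+1$. For a unit vector $u\in\mathcal E$, let $\Sigma_u$ equal $I+(R-1)uu^T$ on $\mathcal E$. On $\mathcal E^\perp$, let it be a fixed positive definite operator with $j-1$ eigenvalues equal to $R$ and the remaining ones summing to at most $1/2$. Then $\Sigma_u\in\mathcal S(j,R,q)$. If $u$ and $u'$ are at angle $\theta$, a direct calculation gives

$$\|P_j(\Sigma_u)-P_j(\Sigma_{u'})\|=\sin\theta,\qquad KL\big(N(0,\Sigma_u),N(0,\Sigma_{u'})\big)=\frac{\sin^2\theta}{2\kappa^2}.$$

First take $\sin\theta=\min(1,\kappa\epsilon)$. By Pinsker's inequality, the total variation distance is at most $\epsilon/2\le\epsilon/(1-\epsilon)$. Hence $1-\epsilon$ times the maximum of the two densities has mass at most one, and some distribution lies in both contamination neighbourhoods. Under it, any estimator has error at least $\frac12\sin\theta$ with probability at least $1/2$, for one of the two parameters.

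Next take $Q=F$. For $\delta\le1/2$, consider $u=\sqrt{1-\delta^2}\,u_0+\delta b$, where $u_0\in\mathcal E$ is a fixed unit vector and $b$ runs through a maximal $1/2$-separated set of unit vectors in $\mathcal E\cap u_0^\perp$. There are at least two such vectors, and the logarithm of their number is at least a constant times $q-j\ge q/2$. The sines of their pairwise angles are of order $\delta$, and the divergences between the samples are $O(n\delta^2/\kappa^2)$.

Let $\delta$ be a small multiple of $\min(1,\kappa\sqrt{q/n})$. Fano's inequality, or Le Cam's two-point bound when $q$ is bounded, gives an error of order $\delta$ with probability at least $1/4$. The larger of the two lower bounds proves (b). ∎

**Proof of Theorem 3.** Let $R=(\lambda_j+\tau)/(\lambda_{j+1}+\tau)$, so that $\kappa_j(\tau)=\sqrt R/(R-1)$. We have $(R-1)/R\ge\frac12\min\{1,1/\kappa_j(\tau)\}$. For small $c$, Lemma 4(a) and the assumptions therefore give

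$$d_0:=\|\tilde\Sigma-\Sigma\|_\tau\le\frac{R-1}{4R}.$$

The ratio $\tilde R$ of the $j$-th and $(j+1)$-th eigenvalues of $\tilde\Sigma+\tau$ is at least $R(1-2d_0)\ge(R+1)/2$. Hence $\tilde R^{1/2}/(\tilde R-1)\le2\kappa_j(\tau)$. Apply Lemma 5 with $A=\tilde\Sigma+\tau$, $A'=a\hat\Sigma+\tau$ and $d=2\|a\hat\Sigma-\tilde\Sigma\|_\tau$, and use (4). ∎

**Proof of Corollary 1.** Fix $\tau>0$. Then $m$ is fixed, $\eta\sqrt s\to0$ and $\psi(\epsilon)=o(n^{-1/2})$. Apply Theorem 3 to the index $j$, and also to $j-1$ if $j>1$. It shows that $\hat\gamma_j$ differs from the corresponding eigenvector of $\tilde\Sigma$ by $o_P(n^{-1/2})$. For a normal sample and a simple eigenvalue, that eigenvector has the limit law $N(0,\Omega_j)$ (Dauxois et al., 1982).

For the lower bound, suppose that $\mu$ and all the $\sigma_i$ are revealed. As $\xi=1$, the data then consist of the normal sample $z_1,\dots,z_n$ and independent variables whose law does not involve $\Sigma$. Consider the submodel

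$$\Sigma_\theta=\exp(A_\theta)\,\Sigma\,\exp(-A_\theta),\qquad A_\theta=\sum_l\theta_l(\gamma_l\gamma_j^T-\gamma_j\gamma_l^T),$$

where $l$ runs through a finite set not containing $j$. This is a smooth normal model in finitely many coordinates. At $\theta=0$, its Fisher information is diagonal with entries $(\lambda_j-\lambda_l)^2/(\lambda_j\lambda_l)$, and the derivative of the $j$-th eigenvector with respect to $\theta_l$ is $\gamma_l$.

By the convolution theorem (van der Vaart, 1998, Chapter 8), a regular estimator of $b^T\gamma_j$ has asymptotic variance at least $b^T\Omega_jb$ whenever $b$ is a finite linear combination of the $\gamma_l$. Such vectors are dense, which completes the proof. ∎
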